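# Inductive Inference of Theories With Few Conjectures

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Shapiro's model inference algorithm identifies every *h*-easy model in the limit. It may output 2^Ω(s) conjectures before it converges, where *s* is the length in bits of a shortest easy axiomatization of the model.

We give a deterministic algorithm that identifies the same models with fewer than s + 2 log₂(s+1) + 2 conjectures. It performs no experiments and introduces no new symbols. Its conjectures stay inside the hypothesis language when that language consists of all clauses, or of structurally recursive Horn clauses. The bound is optimal up to a constant factor. The conjectures contain very long sentences, and we prove that exponential length is unavoidable.

For unrestricted Horn clauses the answer is different. Every deterministic algorithm that converges to Horn theories needs 2^Ω(s) conjectures, however many experiments it performs. Tossing coins removes this obstacle: for every admissible pair of languages there is an incremental algorithm whose proposed hypotheses have expected total length O(s²).

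## 1. Introduction.

We study the following question.

> *How often must one be wrong before arriving at a true theory that explains all the facts, if every attempt has to be a theory in the given language?*

The main theorem of [Shapiro 81], Theorem 6.3 there, says that finitely often is enough. For an admissible pair of observational and hypothesis languages, a complete conservative refinement operator, and a total recursive function *h*, Shapiro's incremental algorithm identifies every *h*-easy model in the limit. Shapiro also shows that an algorithm which reads all the facts, and always accounts for the true ones read, identifies only *h*-easy models for some *h*. We therefore keep his class of models and reduce the number of conjectures.

### 1.1. An Example, and the Results.

Figure 1-1 shows two axiomatizations of the order on the natural numbers, where X' is the successor of X. Their *product* is formed by taking one sentence from each, unifying the conclusions, and joining the conditions.

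**Figure 1-1:** The Product of Two Theories.

```
First theory:    X≤X        X≤Y' ← X≤Y
Second theory:   0≤X        X'≤Y' ← X≤Y

Product:         0≤0        X'≤X' ← X≤X
                 0≤Y' ← 0≤Y
                 X'≤Y' ← X'≤Y & X≤Y
```

The product is true in any model in which *either* theory is true, and it still implies every true ground atom. Products allow a majority vote among rival theories to be written as a single theory. Such a conjecture need not be abandoned until half of the voters have failed.

Figure 1-2 lists the resulting worst case bounds.

**Figure 1-2:** The Number of Conjectures.

| Hypothesis language | Shapiro's algorithm | This paper |
|---|---|---|
| All clauses | 2^Ω(s) | s + O(log s), deterministic |
| Horn clauses with a fixed scheme of structural recursion | 2^Ω(s) | s + O(log s), deterministic |
| All Horn clauses | 2^Ω(s) | s + O(log s) if conjectures may be non-Horn; otherwise 2^Θ(s) deterministically, and O(s²) expected with coins |

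These results concern the conjectures. We do not improve the running time.

### 1.2. Relation to Earlier Work.

Voting among the surviving candidates is due to Barzdin and Freivalds [Barzdin & Freivalds 72], and is known as halving [Littlestone 88]. It identifies the *n*th function of an effectively enumerated class with log₂n + o(log n) changes of mind, provided the conjectures may be arbitrary programs. If the conjectures must be indices in the enumeration, some enumerations require Ω(n) changes [Freivalds et al. 91]. Podnieks showed that random choice restores a logarithmic bound [Podnieks 75]. These are the closest earlier results. We use their weighting of candidates, their random choice, and their schemes of diagonalization.

They do not settle the deterministic model inference problem. A program that counts votes needs auxiliary predicates, whereas an axiomatization must use only the predicates of the model and be true of them. On the other hand, a Horn theory is much more flexible than an index, since it may combine parts of many candidates. Our contribution is to show that the vote can be expressed in the first two languages of Figure 1-2, and that no deterministic method can substitute for it in the third. The product of Horn theories is the intersection operation of modular logic programming [Brogi et al. 94].

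Other work measures related quantities. Jain and Sharma give ordinal mind change bounds for restricted classes of logic programs [Jain & Sharma 02]. Tiwari et al. apply halving to the prediction of atoms from finite function-free templates [Tiwari et al. 26]. Braverman et al. learn finite classes with few randomized proper equivalence queries, when counterexamples are chosen symmetrically [Braverman et al. 26].

### 1.3. Overview of the Paper.

Section 2 fixes the definitions. Section 3 develops products and the voting algorithm. Section 4 describes the incremental algorithm. Section 5 proves three lower bounds for deterministic algorithms.

## 2. Defining the Problem.

This section recalls Shapiro's framework and defines the parameter *s*.

### 2.1. Models, Facts and Conjectures.

Let L be a clausal first order language with finitely many predicate and function symbols, including a constant. A sentence A ← B says that the conjunction of the atoms in B, its *conditions*, implies the disjunction of the atoms in A. The empty sentence is □. A *theory* is a finite set of sentences. Models are Herbrand models, so a false sentence has a false ground instance.

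We are given decidable languages □ ∈ L_o ⊆ L_h ⊆ L, of *observational sentences* and *hypotheses*. Let α₁, α₂, … list L_o in order of length. A *fact* about a model M is an observational sentence with its truth value in M. An *enumeration* of M lists all these facts in some order. An *experiment* asks an oracle for the truth value of an observational sentence or a ground atom.

An *axiomatization* of M is a theory that is true in M and implies every true observational sentence. The pair ⟨L_o, L_h⟩ is *admissible* if a subset of L_h is true in M whenever its observational consequences are exactly the true observational sentences.

An algorithm reads an enumeration and outputs theories, its *conjectures*. It *identifies* M if on every enumeration of M its conjectures converge to an axiomatization of M. An output equal to the preceding one is not counted as a new conjecture. The algorithm is *sufficient* if, whenever it reads a further fact, its last conjecture implies the true sentences already read.

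Three admissible pairs will recur.

1. The *ground pair*: L_o consists of the ground atoms and their negations, and L_h = L.
2. The *Horn pair*: L_o consists of the ground atoms, and L_h of the Horn sentences.
3. A *descending pair*: L_o consists of the ground atoms, and L_h of the Horn sentences that descend under a fixed scheme.

In each case □ is added. The first two pairs are admissible by Theorems 2.4 and 2.3 of [Shapiro 81], and the third is a restriction of the second.

A *scheme* assigns to each predicate symbol a numerical rank and one chosen argument position (an empty argument if it has none). A sentence P ← Q₁ & … & Q_r *descends* if each Q_j satisfies one of the following:

- It has lower rank than P.
- It has the same rank, and its chosen argument has fewer symbols than that of P, and no more occurrences of any variable.

Descent is preserved by substitution. Order the ground atoms by rank, and then by the size of the chosen argument. This order is well-founded, and in a ground instance of a descending sentence the conditions precede the conclusion. Shapiro's programs for addition, multiplication, append, reverse, insertion sort and tree isomorphism all descend under suitable schemes.

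### 2.2. Easy Axiomatizations.

Fix a sound and complete proof procedure, and write T ⊢ₙ α if T derives α within *n* steps. This relation is assumed decidable, and monotonic in both T and *n*. Let *h* be total recursive. By enlarging it we may assume that it is nondecreasing, and that a theory containing αₙ derives it within h(n) steps.

A model is *h-easy* if it has an axiomatization in L_h that derives all but finitely many true αₙ within h(n) steps.

Write theories symbol by symbol as nonempty binary strings, and let ‖T‖ be the length of T.

**Definition 2.1:** T derives αₙ *in time* if it does so within h(max(n, ‖T‖)) steps. An *easy axiomatization* of M is a theory T ⊆ L_h that is true in M and derives every true αₙ in time. The least length of such a theory is s(M).

A model has an easy axiomatization exactly when it is *h*-easy. In one direction the only exceptions have n < ‖T‖. In the other, add the finitely many exceptions to the theory.

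**Definition 2.2:** A theory T ⊆ L_h *survives* the first *t* facts if it derives each true sentence among them in time, and derives no false sentence among them within *t* steps.

**Lemma 2.3:** Survival is decidable, and once lost it is never regained. At every stage some theory survives. For an admissible pair, a theory survives forever if and only if it is an easy axiomatization.

**Proof:** The first statement follows from the assumptions on ⊢ₙ. The set of true sentences read so far is a survivor. An easy axiomatization survives forever by soundness. Conversely, a theory that survives forever derives all true observational sentences in time and derives no false one, so by admissibility it is true. ■

## 3. Voting Among Theories.

We first isolate the operation that a vote requires, and then use it in an inference algorithm.

### 3.1. Products.

**Definition 3.1:** A *product* is a computable map that takes each nonempty finite set S of theories in L_h to a theory ⊗S in L, such that for every model M:

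- (P1) If some member of S is true in M, then ⊗S is true in M.
- (P2) If every member of S is an axiomatization of M, then ⊗S implies every observational sentence true in M.

**Lemma 3.2:** Every pair has a product for which ⊗S is logically equivalent to the disjunction of the members of S.

**Proof:** Let S = {T₁, …, T_r}, with variables renamed apart. Let ⊗S consist of all sentences

A₁ ∪ … ∪ A_r ← B₁ ∪ … ∪ B_r, where (A_j ← B_j) ∈ T_j for each j.

Each T_j implies all these sentences. If every T_j has a sentence that is false in some structure, the falsifying assignments can be combined, and they falsify a member of ⊗S. This proves the equivalence, from which (P1) and (P2) follow. ■

**Lemma 3.3:** A descending pair has a product whose values lie in L_h.

**Proof:** Rename variables apart. For each choice of sentences (P_j ← B_j) ∈ T_j whose conclusions have a most general common unifier θ, put

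P₁θ ← (B₁ ∪ … ∪ B_r)θ

into ⊗S. This sentence descends. The ground instances of ⊗S are exactly the sentences α ← B₁' ∪ … ∪ B_r' in which each α ← B_j' is a ground instance of a member of T_j. This gives (P1).

For (P2), let α be a true atom, and assume inductively that ⊗S implies every true atom that precedes α. Each T_j implies α. By the fixed point characterization of Horn consequence [Van Emden & Kowalski 76], T_j has a ground instance α ← B_j' whose conditions are also consequences of T_j. These conditions are true, and they precede α. Hence ⊗S implies all of them, and therefore α. ■

Suppose theories have positive rational weights, and let w(S) be the total weight of S. The *vote* of a nonempty finite set C of theories is

V(C) = ⋃ { ⊗S : S ⊆ C and w(S) > w(C)/2 }.

**Lemma 3.4:** If the members of C that axiomatize M weigh more than w(C)/2, then V(C) axiomatizes M.

**Proof:** Let G be the set of these members. Every S in the definition of V(C) meets G, so V(C) is true by (P1). It contains ⊗G, so by (P2) it implies every true observational sentence. ■

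### 3.2. A Voting Algorithm.

Put τ(k) = 1/(k+1), and give a theory of length *r* the weight 2^(−r)(τ(r−1) − τ(r)). There are at most 2^r theories of length *r*. Hence all theories together weigh at most 1, and those longer than *k* weigh at most τ(k).

**Algorithm 1:** Model Inference by Voting.

```
set j to 0 and C to {}.
repeat
    read the next fact.
    if the surviving members of C weigh at most w(C)/2 then
        increase j by 1.
        find the least k such that the set A of survivors of
            length at most k satisfies τ(k) ≤ 2^(-j-2) w(A).
        set C to A and output V(C).
forever.
```

**Theorem 3.5:** For every admissible pair and every product, Algorithm 1 identifies every *h*-easy model M. On every enumeration of M it outputs fewer than

s + 2 log₂(s+1) + 2

conjectures, where s = s(M). With the product of Lemma 3.2 it is sufficient. For the ground pair, and for a descending pair with the product of Lemma 3.3, all its conjectures lie in L_h.

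**Proof:** The search for *k* ends, because a survivor exists and τ(k) tends to 0.

Let U_j be the total weight of all survivors, of any length, when the *j*th output is made. Let C and *k* be the values chosen then. If there is a further output, the survivors at that time are members of C of total weight at most w(C)/2, together with theories longer than *k*. Thus

U_{j+1} ≤ w(C)/2 + τ(k) ≤ ½ (1 + 2^(−j−1)) U_j.

Now U₁ ≤ 1, and the product of the factors 1 + 2^(−j−1) over all j ≥ 1 is at most e^(1/2) < 2. So U_j < 2^(2−j).

A shortest easy axiomatization survives forever and has weight 2^(−s)/(s(s+1)). This is a lower bound on every U_j, which gives the stated bound on *j*.

After the last output, the surviving members of C always weigh more than w(C)/2. Since C is finite, so do the members that survive forever. They are axiomatizations by Lemma 2.3, and so V(C) is one by Lemma 3.4.

For sufficiency, let G be the set of surviving members of C just before a further fact is read. Then ⊗G ⊆ V(C). Every member of G implies the true sentences read, and hence so does their disjunction. The last assertion follows from Lemmas 3.2 and 3.3. ■

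Three variations are worth recording.

*Shorter sentences.* With τ(k) = 2^(−k), a theory of length *s* weighs 4^(−s). The same proof gives j < 2s+2, and hence k ≤ 4s+4. With the product of Lemma 3.2, each conjectured sentence then has 2^O(s) symbols.

*An unknown scheme.* Up to the relative order of the ranks, L has a finite number *c* of schemes. Admit as candidates the theories that descend under some scheme. Let C be the heaviest subset of A that descends under a single scheme. Then w(C) ≥ w(A)/c, so

U_{j+1} ≤ (1 − 1/(2c)) (1 + 2^(−j−1)) U_j.

Hence O(cs) Horn conjectures suffice, where *s* is the length of a shortest easy axiomatization that descends under any scheme.

*Sufficiency for a descending pair.* Run Algorithm 1 on a private enumeration obtained by experiments. After each external fact, advance it at least one step, and continue until a parallel proof search shows that its current conjecture implies the true external facts read. On an *h*-easy model this always happens, by convergence. No conjectures are added.

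## 4. An Incremental Algorithm That Tosses Coins.

For the Horn pair, Algorithm 1 leaves the hypothesis language. It also replaces its conjecture wholesale. The algorithm of this section stays inside any admissible L_h and withdraws a hypothesis only when it has been refuted. It combines Podnieks's random choice with Shapiro's contradiction backtracing.

We use backtracing exactly as Shapiro's algorithm does [Shapiro 81, Theorem 4.3]. Given a derivation of a false observational sentence, it performs finitely many experiments and returns a false hypothesis used in the derivation. We fix a deterministic version of it, and *mark* the hypotheses it returns.

The algorithm keeps a length bound *k*. A theory in L_h is *eligible* if it has length at most *k*, contains no marked hypothesis, and derives in time each true sentence read. The conjecture T is *too weak* if it fails to derive, within h(max(n,k)) steps, some true αₙ that has been read.

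**Algorithm 2:** Incremental Model Inference by Lot.

```
set k to 1 and T to {}.
repeat
    read the next fact, say the t-th.
    repeat
        while the unmarked hypotheses occurring in theories of length
              at most k derive, in t steps, a false sentence already read do
            backtrace, mark the refuted hypothesis, and delete it from T.
        if no theory is eligible then double k.
    until k was not doubled.
    if T is too weak then
        draw an eligible theory uniformly, and add its members to T.
    output T.
forever.
```

**Theorem 4.1:** For every admissible pair, Algorithm 2 is sufficient, and identifies every *h*-easy model M whatever the outcome of its draws. On every fixed enumeration of M, the expected total length of the theories it draws is less than 10s², where s = s(M). In particular, the expected number of conjectures is O(s²).

**Proof:** Each pass through the *while* loop marks a new member of a finite set. The set of true sentences read is eligible for large *k*, so the inner loop ends. At each output T is not too weak, which gives sufficiency.

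A shortest easy axiomatization is eligible whenever k ≥ s. Hence k < 2s throughout.

The marks, the values of *k*, and the sets of eligible theories do not depend on the draws. Fix a value of *k*. While it is in force, the eligible sets decrease. As long as the theory last drawn is eligible, it is contained in T, so T is not too weak. Thus no theory is drawn twice, and there are finitely many draws.

List the K theories initially eligible for this *k* in decreasing order of how long they remain eligible, breaking ties arbitrarily. At each later draw the eligible theories form an initial segment of this list. If the *r*th is drawn, the next draw is made from at most r−1 theories.

Put H_r = 1 + 1/2 + … + 1/r and H₀ = 0. By induction, the expected number of draws is at most

1 + (H₀ + … + H_{K−1})/K = H_K.

Since K < 2^(k+1), we have H_K ≤ k+1. Summing k(k+1) over the powers of two below 2s gives less than 16s²/3 + 4s < 10s².

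Every change of T adds or deletes a hypothesis, and a deleted hypothesis never returns. This bounds the number of conjectures and shows that T converges.

The final T derives every true observational sentence. It derives no false one, since for large *t* such a derivation would keep the *while* loop running until a member of T was marked. By admissibility T is true. ■

## 5. Bounds on Deterministic Algorithms.

In this section algorithms are deterministic. They read the facts about α₁, α₂, … in order, may perform any number of experiments, and may conjecture any theory in L.

We say that a behavior depending on ℓ *can be forced* if there are a language L and a recursive *h* with the following property. For every algorithm that identifies all *h*-easy models there is a constant *c* such that, for every ℓ ≥ 1, the behavior occurs on some model M with s(M) ≤ cℓ. For a descending pair, the scheme is chosen along with L.

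**Theorem 5.1:** For each of the three pairs, ℓ+1 conjectures can be forced.

**Theorem 5.2:** For each of the three pairs, R·d ≥ 2^ℓ can be forced. Here R is the number of conjectures, and *d* is the largest number of symbols in a conjectured sentence.

**Theorem 5.3:** For the Horn pair, and algorithms whose final conjectures are Horn theories, 2^ℓ conjectures can be forced.

Theorem 5.1 carries the classical lower bound for functions [Freivalds et al. 91] over to models, and shows that Theorem 3.5 is optimal up to a constant factor.

Theorem 5.2 shows that polynomially many conjectures require exponentially long sentences. It also gives the middle column of Figure 1-2. Indeed, adding the true αₙ with n < s to a shortest easy axiomatization removes all exceptions to the bound h(n). By Corollary 5.10 and Lemma 6.5 of [Shapiro 81], his algorithm therefore conjectures only sentences of O(s) symbols.

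Theorem 5.3 is tight up to the constant in the exponent, since conjecturing the first survivor in order of length takes fewer than 2^(s+1) conjectures.

### 5.1. Hiding Information in Terms.

Our languages have one constant Λ and three unary function symbols a, b and #. Ground terms are written as words, with Λ the empty word. A word is *pure* if it has no #. A *token* is a word #^r z with z pure. Its *depth* is *r* and its *content* is z.

Let ⟨…⟩ be an effective, effectively decodable coding of tuples of numbers by nonempty pure words. Let W_e be the *e*th recursively enumerable set of pure words. Let W_{e,f} be the part enumerated in *f* steps, with W_{e,0} empty.

A definition P ↔ Q₁ & … & Q_r abbreviates the sentence P ← Q₁ & … & Q_r together with the converses Q_j ← P. For the ground pair we use all the sentences written below. For the other two pairs we omit the converses and the sentences with an empty conclusion.

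**Lemma 5.4:** Given finitely many decidable relations on pure words, there is a decidable model, with finitely many predicates, such that:

1. Each given relation is exactly the interpretation of a predicate.
2. The truth value of an atom does not change if its arguments are altered after their first #.
3. The model has an axiomatization for the ground pair, and one for a descending pair.

**Proof:** Decide each relation R by a deterministic machine with finitely many stacks and two halting states, *yes* and *no*. A step depends on the state and the top symbols. It may push or pop the letters a and b, but never #. The machine first scans its inputs, and answers *no* if it meets a #.

For each state q and halting state v, introduce a predicate q_v(x₁, …, x_m, f). It says that the machine, started in q on these stacks, reaches v within as many steps as f has leading a's. These predicates are decidable, and (1) and (2) hold.

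The axioms are as follows. For a halting q, assert q_v(X₁, …, X_m, F) if q = v, and deny it otherwise. For any other q, deny q_v when its last argument is Λ, bF or #F. Also, for every choice of t_j ∈ {Λ, aX_j, bX_j, #X_j}, write

q_v(t₁, …, t_m, aF) ↔ q'_v(t₁', …, t_m', F),

where the right side describes the next configuration. Finally, if q is the initial state and **X** lists the inputs, write

R(**X**) ← q_yes(**X**, Λ, …, Λ, F),

← R(**X**) & q_no(**X**, Λ, …, Λ, F).

These sentences are true. Induction on the last argument shows that they imply every true observational sentence about the state predicates. Since the machine always halts, they do the same for R. After the omissions, the theory descends if the state predicates share a rank, their last arguments are chosen, and R has a higher rank. ■

We call these predicates and axioms the *background*. When the background includes a ternary relation Root, we also define

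at(U, C, #X) ↔ at(U, aC, X),

at(U, C, t) ↔ Root(U, C, t), for t ∈ {Λ, aX, bX}.

Thus at(u, c, x) holds exactly when x is a token #^r z and Root(u, a^r c, z) holds.

*The choice of h.* Each construction below gives computable families of theories T_{e,i} and uniformly decidable models N_{e,i}, indexed by a number *e* and a nonempty pure word *i*. The theory T_{e,i} contains the words a^e and *i*, has length O(e + |i|), and implies every observational sentence true in N_{e,i}.

Choose h(m) to bound the lengths of the shortest such derivations for all ‖T_{e,i}‖ ≤ m and all true αₙ with n ≤ m. This requires only a finite search, so *h* can be taken recursive. Then T_{e,i} is an easy axiomatization of N_{e,i} whenever it is true there.

The next lemma is a locality argument. It says that a short sentence cannot inspect the content of a deep token.

**Lemma 5.5:** Let γ be a ground instance of a sentence with at most d ≥ 1 symbols, and let π map pure words to pure words. There are a number *m*, with 1 ≤ m < (d+1)², and a ground instance γ' of the same sentence, whose arguments are related to those of γ as follows:

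1. A token #^r z with r > m becomes #^r π(z).
2. Every other token is unchanged.
3. A non-token remains a non-token, and changes at most after its first #.

In particular, background atoms keep their truth values.

**Proof:** The sentence has at most *d* variables. Hence one of the d+1 intervals (m−d, m], for m = d, 2d, …, (d+1)d, contains the depth of no token that is the value of a variable. Fix this *m*. Whenever the value of a variable is a token #^r z with r > m, change it to #^r π(z).

Consider an argument whose value is a token of depth greater than *m*. It is too long to occur as a ground term of the sentence, so it has the form #^j X with j ≤ d. The value of X is then a token of depth greater than m−d, and hence greater than *m*. This proves (1).

Conversely, consider an argument yX, where y is a string of function symbols and the value of X has been changed. If y consists of #'s, we are in case (1). Otherwise the argument has a letter before a #, both before and after the change, and the change lies after its first #. This proves (2) and (3). ■

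The last tool is the classical diagonalization against identification by indices. The work in applying it will be to extract indices from an arbitrary conjecture.

**Lemma 5.6:** Let the models M_{e,ℓ} be uniformly decidable. Let the algorithm I identify M_{e,ℓ} whenever some pure word of length ℓ lies outside W_e. Let κ(e, ℓ, H) be a partial recursive function whose values are sets of pure words of length ℓ, such that:

- (a) κ(e, ℓ, H) is defined whenever I identifies M_{e,ℓ}, as just assumed, with final conjecture H.
- (b) If κ(e, ℓ, H) is defined and contained in W_e, then H is false in M_{e,ℓ}.

Then there is an *e* such that, for every ℓ ≥ 1, some pure word of length ℓ lies outside W_e, and the sets κ(e, ℓ, H) for the conjectures H of I on M_{e,ℓ} cover all 2^ℓ such words.

**Proof:** Given *e*, simulate I on all the M_{e,ℓ} in parallel. Compute κ on all its conjectures, also in parallel, and enumerate the words obtained. Omit a word if all other words of its length have already been enumerated. By the recursion theorem, choose *e* so that the set enumerated is W_e.

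Fix ℓ. Some word of length ℓ is missing from W_e, so I converges to an axiomatization H. By (a) and (b), κ(e, ℓ, H) contains a word outside W_e. This word was omitted, so all the others were enumerated. ■

### 5.2. The Number of Conjectures.

**Proof of Theorem 5.1:** Let φ_e be the *e*th partial recursive function of two arguments. Let Bit(a^e, i, ⟨j,f⟩) hold if the *j*th letter of *i* is b, and φ_e(|i|, j) halts within *f* steps with a value at most *f*. Let T_{e,i} consist of the background and the definition

p(X) ↔ Bit(a^e, i, X).

Let N_{e,i} be the model so defined. All these models have the same background, and all are *h*-easy.

Fix an algorithm I. For given *e* and ℓ, and a pure word y of length at most ℓ, let run(y) be the computation of I on N_{e,i}, where *i* is y followed by enough a's to reach length ℓ. Start with y empty, and perform the following stages for j = 1, …, ℓ.

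1. Wait until run(y) has output *j* conjectures.
2. Define ψ(e, ℓ, j) to exceed every *f* such that p(⟨j,f⟩) has been read or tested by then.
3. Search for a letter x such that run(yx) outputs j+1 conjectures, and replace y by yx.

By the recursion theorem, choose *e* with φ_e(ℓ, j) = ψ(e, ℓ, j).

Step 1 ends, for j = 1 because I identifies the model, and later because of the preceding stage. The models of run(ya) and run(yb) differ, but only on atoms p(⟨j,f⟩) with f ≥ ψ(e, ℓ, j). So the two runs coincide through the *j*th conjecture. That conjecture cannot axiomatize both models, and hence step 3 ends.

After stage ℓ we have a model with s(M) = O(e+ℓ) on which I outputs ℓ+1 conjectures. ■

### 5.3. The Length of Sentences.

**Proof of Theorem 5.2:** Write u = a^e b a^ℓ. Call ⟨e,ℓ,n⟩ *genuine* and ⟨e,ℓ,n,f⟩ a *decoy*. The background has two relations.

- Root(u, aⁿ, z) holds if z is genuine or a decoy, with parameters e, ℓ, n.
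- Says(i, z) holds if z is genuine with ℓ = |i|, or z is a decoy with ℓ = |i| and i ∈ W_{e,f}.

Let T_{e,i}, for |i| = ℓ, consist of the background, the definition of *at*, and

says(I, #X) ↔ says(I, X),

says(I, t) ↔ Says(I, t), for t ∈ {Λ, aX, bX},

p(X) ↔ at(u, Λ, X) & says(i, X).

After the omissions, all these theories descend under one scheme. Let N_{e,i} be the model defined by T_{e,i}. Let M_{e,ℓ} be the same model, except that p holds of exactly the tokens #ⁿ⟨e,ℓ,n⟩. If i ∉ W_e, the two models coincide, and s(M_{e,ℓ}) = O(e+ℓ).

We define κ for Lemma 5.6. Write M = M_{e,ℓ}. Given H, let *d* be the largest number of symbols in one of its sentences. Put n = (d+1)² and α = p(#ⁿ⟨e,ℓ,n⟩). Let M⁻ be M with α made false.

Search for a ground instance γ of a member of H that is false in M⁻. Let κ be the set of pure words of length ℓ that occur in γ as first arguments of *says*. Then |κ| ≤ d. If H axiomatizes M, it implies α and is therefore false in M⁻. This proves (a).

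For (b), choose *f* with κ ⊆ W_{e,f}. Apply Lemma 5.5 to γ, with π sending ⟨e,ℓ,n⟩ to ⟨e,ℓ,n,f⟩ and fixing all other words. Each atom of γ' has in M the truth value that the corresponding atom of γ has in M⁻:

- For background atoms this is part of the lemma.
- Any other atom with a non-token argument is false in both instances.
- For *at*, the relation Root does not distinguish the two contents.
- For *says*, suppose the content is changed. If the first argument is a pure word of length ℓ, it lies in κ, and both atoms are true. Otherwise both are false.
- For p, the atom α becomes an atom about a decoy, which is false in M. Any other changed p-atom is false before and after. An unchanged p-atom differs from α, so M and M⁻ agree on it.

Thus γ' is false in M, which proves (b). By Lemma 5.6, at most R sets of at most *d* words each cover 2^ℓ words. ■

### 5.4. Horn Theories.

Descent is essential in Lemma 3.3. The theories {P, Q←P, R←Q} and {P, R←P, Q←R} imply the same three atoms, but their Horn product implies only P. We now construct 2^ℓ theories that reach the same atoms by routes so different that every Horn axiomatization must rely on one identifiable route.

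Fix ℓ, n ≥ 1. Number the pure words of length ℓ from 0 to 2^ℓ−1. If *i* has number *t*, put g_i = (2n+1)^t. Put Q = (2n+1)^(2^ℓ) + 1.

**Lemma 5.7:** Each g_i generates the integers modulo Q. For each nonzero residue *v*, one can compute a word i(v) such that *v* is not congruent to any sum Σ c_j g_j with integer coefficients |c_j| ≤ n and c_{i(v)} = 0.

**Proof:** The first claim holds because Q is prime to 2n+1. The sums with |c_j| ≤ n are the balanced representations in base 2n+1 of Q−1 consecutive integers, so they are distinct modulo Q. If *v* has such a representation, let i(v) be a position with a nonzero digit. Otherwise any word will do. ■

**Proof of Theorem 5.3:** A *vertex* is a code ⟨e,ℓ,n,v,f⟩, where ℓ, n ≥ 1 and *v* is a residue modulo the corresponding Q. The number *f* distinguishes copies of the same graph.

Write u = a^e b a^ℓ. Let Root(u, aⁿ, z) hold when z = ⟨e,ℓ,n,0,f⟩ for some *f*. Let Edge(i, z, z') hold in exactly these cases:

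- (E1) z = ⟨e,ℓ,n,v,f⟩ and z' = ⟨e,ℓ,n,v+g_i,f⟩, where |i| = ℓ.
- (E2) z = z' = Λ.
- (E3) One of z, z' is Λ, and the other is a vertex ⟨e,ℓ,n,v,f⟩ with |i| = ℓ and i ∈ W_{e,f}.

Both relations are decidable. Let T_{e,i}, for |i| = ℓ, consist of their background, the definition of *at*, and

```
link(I,X,Y)   ← Edge(I,X,Y)
link(I,#X,#Y) ← link(I,X,Y)
p(X) ← at(u,Λ,X)
p(Y) ← p(X) & link(i,X,Y)
```

In the model M_{e,ℓ}, the background and *at* have their defined meanings. The true *link* atoms are the atoms link(j, #^r z, #^r z') with Edge(j, z, z'). The predicate p holds of exactly the tokens #ⁿ⟨e,ℓ,n,v,f⟩ with the given *e* and ℓ. Take N_{e,i} = M_{e,ℓ}.

Since g_i generates all residues, T_{e,i} implies every true atom. If i ∉ W_e, no edge of type (E3) with label *i* meets a vertex with parameter *e*, so T_{e,i} is also true. In that case s(M_{e,ℓ}) = O(e+ℓ).

*Definition of κ.* Write M = M_{e,ℓ}. Given a Horn theory H whose sentences have at most d ≥ 1 symbols, put n = (d+1)², and let

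z_v = ⟨e,ℓ,n,v,0⟩ and Δ = { p(#ⁿ z_v) : v ≠ 0 }.

Search for a ground instance γ of a member of H whose conclusion lies in Δ, and whose conditions are true in M and lie outside Δ. If its conclusion is p(#ⁿ z_v), let κ = {i(v)}.

*Condition (a).* Suppose H axiomatizes M and there is no such instance. Then H remains true when the atoms of Δ are made false. But Δ is a nonempty set of true atoms, all of which H implies. This is a contradiction.

*Condition (b).* Let i = i(v), and suppose i ∈ W_{e,f}. Form an undirected graph on the residues modulo Q. It has an edge between *y* and y+g_j for each condition of γ of the form

link(j, #^r z_y, #^r z_{y+g_j}), with j ≠ i.

The graph has at most d ≤ n edges. Let K be the component of *v*. A simple path from 0 to *v* would express *v* as a sum excluded by Lemma 5.7, so 0 ∉ K.

Define π(z_y) = Λ for y ∈ K, and π(z_y) = ⟨e,ℓ,n,y,f⟩ for y ∉ K. Let π fix all other words. Apply Lemma 5.5 to obtain γ'. Its conclusion is p(#ⁿ), which is false. We check that all its conditions are true.

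Background atoms keep their truth values. In the other conditions of γ every argument is a token. The first argument of *link* and the first two arguments of *at* are pure, and so are unchanged.

A true p-atom with content z_y has depth *n*. If it lies outside Δ, then y = 0. A true *at*-atom whose last argument has content z_y also has y = 0. Since 0 ∉ K, such an atom, if changed, now concerns ⟨e,ℓ,n,0,f⟩ and is still true. All other p-atoms and *at*-atoms are unchanged.

The last two arguments of a true *link* atom have equal depth, so π is applied to both contents or to neither. Suppose the atom changes. Then one of its contents is some z_y. Since W_{e,0} is empty, the edge has type (E1), and the atom has the form link(j, #^r z_y, #^r z_{y+g_j}). There are three cases.

1. Neither end is in K. The new atom is true by (E1), in copy *f*.
2. Both ends are in K. It is true by (E2).
3. Exactly one end is in K. Then j = i by the definition of K, and it is true by (E3).

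So γ' is false in M, which proves (b).

Each value of κ is a single word. By Lemma 5.6 there is an *e* such that, for every ℓ, the model M_{e,ℓ} has an easy axiomatization of length O(e+ℓ), and the algorithm outputs at least 2^ℓ distinct conjectures on it. ■

## 6. Concluding Remarks.

The number of conjectures needed for model inference depends on whether the hypothesis language can express an agreement among rival theories. Clauses express it by disjunction. Structurally recursive Horn theories express it because their derivations follow a common order. Unrestricted Horn theories cannot do so effectively: by Theorems 3.5 and 5.3, the Horn pair has in general no product with Horn values. For this pair, Theorems 4.1 and 5.3 separate randomized from deterministic inference exponentially.

Two questions remain open. A vote can contain doubly exponentially many sentences, even in the shorter version of Section 3.2, while Theorem 5.2 accounts only for their length. And we do not know whether the bound O(s²) can be lowered for algorithms that never withdraw a true hypothesis.

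## References

[Barzdin & Freivalds 72] J. M. Barzdin and R. V. Freivalds. On the prediction of general recursive functions. *Soviet Mathematics Doklady* 13:1224–1228, 1972.

[Braverman et al. 26] M. Braverman, R. Livni, Y. Mansour, S. Moran and K. Nissim. Learning from equivalence queries, revisited. arXiv:2604.04535, 2026.

[Brogi et al. 94] A. Brogi, P. Mancarella, D. Pedreschi and F. Turini. Modular logic programming. *ACM Transactions on Programming Languages and Systems* 16:1361–1398, 1994.

[Freivalds et al. 91] R. Freivalds, J. Bārzdiņš and K. Podnieks. Inductive inference of recursive functions: complexity bounds. *Lecture Notes in Computer Science* 502:111–155, 1991.

[Jain & Sharma 02] S. Jain and A. Sharma. Mind change complexity of learning logic programs. *Theoretical Computer Science* 284:143–160, 2002.

[Littlestone 88] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2:285–318, 1988.

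[Podnieks 75] K. M. Podnieks. Probabilistic synthesis of enumerated classes of functions. *Soviet Mathematics Doklady* 16, 1975.

[Shapiro 81] E. Y. Shapiro. *Inductive Inference of Theories From Facts.* Research Report 192, Department of Computer Science, Yale University, 1981.

[Tiwari et al. 26] A. Tiwari, A. G. Gray, J. Lenchner, S. Rubin, N. Feamster and W. Szpankowski. Optimal learning of logical semantics from data. arXiv:2611.41815, 2026.

[Van Emden & Kowalski 76] M. H. van Emden and R. A. Kowalski. The semantics of predicate logic as a programming language. *Journal of the ACM* 23:733–742, 1976.
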